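# Log-Euclidean geometry is optimal: the bit cost of approximating the affine-invariant distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how well the affine-invariant (Fisher–Rao) distance between symmetric positive definite matrices can be approximated from feature vectors or short summaries. On matrices with spectrum in $[1,\kappa]$, the Log-Euclidean distance approximates it within the factor $D_1=(\kappa-1)/(\sqrt\kappa\log\kappa)$. We prove that no Hilbert space feature map does better as the dimension $n$ grows, and that the Log-Hilbert-Schmidt map is exactly optimal for regularized covariance operators. Both facts follow from a result on arbitrary encodings: there are explicit thresholds $D_1>D_2>\cdots\to1$ such that a factor above $D_1$ costs $O(1)$ bits, while a factor strictly between $D_j$ and $D_{j-1}$ costs $\Theta(n^{2-2/j})$ bits. The same proof shows that every constant-factor approximation of the nuclear norm distance requires $n^{2-o(1)}$ bits of one-way communication.

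## 1 Introduction & motivations

Symmetric positive definite (SPD) matrices serve as data points in medical imaging, vision and kernel methods [9, 16, 24]. Their reference geometry is the affine-invariant one, which is the Fisher–Rao geometry of centered Gaussians up to a constant. Its distance requires a generalized eigenvalue problem for every pair of matrices. Many learning methods therefore use the Log-Euclidean distance [3], or its Log-Hilbert-Schmidt version for operators [13]. Each matrix is then mapped once to a vector, which can be compressed or passed to a kernel machine.

It is known that this replacement cannot be exact, since the affine-invariant distance has no isometric Hilbert space feature map [11, 16]. This leaves open **whether some other representation, designed or learned, approximates it better than the logarithm does**. On matrices with spectrum in $[1,\kappa]$, the logarithm loses a factor of order $\sqrt\kappa/\log\kappa$. The classical obstruction, which comes from trees in the hyperbolic plane [5], forces only a factor of order $\sqrt{\log\log\kappa}$.

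**We show that in high dimension the logarithm is optimal, including the constant.** Improving on it by any fixed margin raises the size of a summary from a constant to $\Omega(n)$ bits, however the summary is computed. More generally, **we find the order of the optimal summary size for every approximation factor** outside an explicit discrete set.

The closest earlier work concerns sketches of matrix norms. Linear sketches of the Schatten $2j$-norm have optimal dimension of order $n^{2-2/j}$ [22]. Yang [27] recently proved that linear sketches estimating the nuclear norm within $1\pm\varepsilon$ need nearly $n^2$ measurements. For arbitrary two-party encodings, the nuclear norm bounds known to us are $\Omega(\sqrt n/(D\log n))$ bits for a factor $D$ [2], and almost linear for factors close to one [23].

Our lower bound applies to arbitrary encodings. It combines moment matching [21] with Hermite estimates for the set of inputs that share a message, in the tradition of [12, 17]. The main new step uses the invariance of a covariance $XX^\top$ under $X\mapsto XO$, with $O$ orthogonal, to make these estimates work for messages much longer than $n$.

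We now fix notation. For $\kappa>1$ let $r=\frac12\log\kappa$ and
$$\mathbb S_n(\kappa)=\{A\in\mathbb R^{n\times n}:A=A^\top,\ I\preceq A\preceq\kappa I\}.$$
The affine-invariant and Log-Euclidean distances are
$$d_{\rm AI}(A,B)=\|\log(B^{-1/2}AB^{-1/2})\|_F,\qquad d_{\rm LE}(A,B)=\|\log A-\log B\|_F.\tag{1.1}$$
A map $F$ into a normed space has *distortion* at most $D$ if, after rescaling,
$$\|F(A)-F(B)\|\le d_{\rm AI}(A,B)\le D\,\|F(A)-F(B)\|.$$

**Definition 1.1 (Summary size).** Alice holds $A\in\mathbb S_n(\kappa)$ and Bob holds $B\in\mathbb S_n(\kappa)$. They share randomness and know a scale $R>0$. Alice sends one message, and Bob must distinguish $d_{\rm AI}(A,B)\le R$ from $d_{\rm AI}(A,B)>DR$ with probability at least $2/3$. We write $s_n(\kappa,D)$ for the least number of bits that suffices for every $R$.

The message models a stored summary, and $B$ models a query. Protocols are Borel measurable and otherwise unrestricted.

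**Organization of paper.** Section 2 states the main theorem and describes the hard instances. Section 3 treats feature maps and covariance operators. Section 4 gives applications to kernels and to the nuclear norm, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Approximating the affine-invariant distance: the finite dimensional setting

For $A,B\in\mathbb S_n(\kappa)$ put
$$H=\frac{B^{-1/2}(A-B)A^{-1/2}}{2\sinh r}=\frac{B^{-1/2}A^{1/2}-B^{1/2}A^{-1/2}}{2\sinh r},\qquad M=HH^\top.\tag{2.1}$$
With $S=B^{-1/2}AB^{-1/2}$ we have $M=(S+S^{-1}-2I)/(4\sinh^2r)$. An eigenvalue $e^t$ of $S$ satisfies $|t|\le2r$, and it yields the eigenvalue $\sinh^2(t/2)/\sinh^2r\in[0,1]$ of $M$. Therefore
$$d_{\rm AI}(A,B)^2=\operatorname{tr}\phi(M),\qquad\phi(x)=4\operatorname{arcsinh}^2(\sqrt x\,\sinh r).\tag{2.2}$$

**Definition 2.1 (Thresholds).** Let $\psi(x)=\phi(x)/x$, extended continuously to $x=0$. For $j\ge1$ set
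$$e_j=\min_{\deg p<j}\ \max_{0\le x\le1}\Big|1-\frac{p(x)}{\psi(x)}\Big|,\qquad D_j=\sqrt{\frac{1+e_j}{1-e_j}},$$
and let $p_j$ be a minimizing polynomial.

**Proposition 2.2.** *The sequence $D_j$ decreases strictly to $1$. Moreover,*
$$D_1=\frac{\sinh r}{r}=\frac{\kappa-1}{\sqrt\kappa\,\log\kappa},\qquad d_{\rm LE}\le d_{\rm AI}\le D_1\,d_{\rm LE}\ \text{ on }\mathbb S_n(\kappa).\tag{2.3}$$

The first inequality in (2.3) is classical [4, Theorem 6.1.4]. Reverse comparisons in terms of the condition number are also known, see [26]. Our main result is the following.

**Theorem 2.3 (Optimal summary size).** *Fix $\kappa>1$, $D>1$ and $j\ge1$.*

1. *If $D>D_j$, then $s_n(\kappa,D)=O(n^{2-2/j})$.*
2. *If $D<D_j$, then $s_n(\kappa,D)=\Omega(n^{2-2/(j+1)})$.*

*The implied constants depend only on $\kappa$, $D$ and $j$.*

The two parts match between consecutive thresholds.

| Approximation factor | Bits |
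|---|---|
| $D>D_1$ | $\Theta(1)$, attained through the logarithm |
| $D_2<D<D_1$ | $\Theta(n)$ |
| $D_3<D<D_2$ | $\Theta(n^{4/3})$ |
| $D_j<D<D_{j-1}$ | $\Theta(n^{2-2/j})$ |

The hard instances are regularized projections. Let $P,Q$ be orthogonal projections, and take $A=I+(\kappa-1)P$ and $B=I+(\kappa-1)Q$. Substituting $P-Q=(I-Q)P-Q(I-P)$ into (2.1) gives
$$H=P-Q.\tag{2.4}$$
It remains to choose the two subspaces.

**Definition 2.4 (Paired subspaces).** Let $n$ be even and $0<\eta\le1/4$. Put $k=\lfloor\eta n\rfloor$ and $m=\lfloor\eta^2n\rfloor$. Given a probability measure $\pi$ on $[0,1]$, draw independently for each $i\le k$:

- a vector $u_i\sim\mathcal N(0,I_n)$;
- a number $x_i\sim\pi$;
- a conjugate $J_i$, by a Haar element of $O(n)$, of a fixed skew-symmetric orthogonal matrix.

Set $v_i=(\sqrt{1-x_i}\,I+\sqrt{x_i}\,J_i)u_i$. Let $P$ project onto the span of the $u_i$ and of $m-1$ further independent standard Gaussian vectors. Let $Q$ project onto the span of the $v_i$ and of another $m-1$ such vectors. We denote the law of $(P,Q)$ by $\mathcal D_\pi$.

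**Lemma 2.5.** *For large $n$, with probability at least $0.99$, we have $P-Q=H_0+H_1$ with the following properties. The matrix $H_0$ is symmetric, with eigenvalues $\pm\sqrt{x_1},\dots,\pm\sqrt{x_k}$ and otherwise zero. The matrix $H_1$ has rank at most $6k$, and $\|H_1\|_F\le60\sqrt{\eta k}$.*

The measure $\pi$ thus controls the spectrum of $P-Q$. The next theorem says that a short message reveals only the first few moments of $\pi$.

**Theorem 2.6 (Indistinguishability).** *Fix $j\ge1$ and $\eta$. There is $c_0>0$ such that the following holds for all large even $n$. Suppose that $\pi_0$ and $\pi_1$ have the same moments of orders $1,\dots,j$. If Alice holds $P$, Bob holds $Q$, and Alice sends at most $c_0n^{2-2/(j+1)}$ bits, then Bob's acceptance probabilities under $\mathcal D_{\pi_0}$ and $\mathcal D_{\pi_1}$ differ by at most $0.1$.*

Theorem 2.6 is proved in Appendix C. The other statements of this section are proved in Appendix B.

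## 3 Optimal feature maps: the infinite dimensional setting

**Corollary 3.1 (Optimality of the logarithm).** *Fix $\kappa>1$ and $1\le p\le2$. The least distortion of a map $\mathbb S_n(\kappa)\to L_p$ tends to $D_1$ as $n\to\infty$.*

*Proof.* Hilbert space embeds isometrically in $L_p$, so (2.3) gives the upper bound. Suppose that distortion $D'<D_1$ were possible for infinitely many $n$, and fix $D\in(D',D_1)$. Composing the feature map with the sketch of Theorem A.1 gives $s_n(\kappa,D)=O(1)$ for these $n$. This contradicts Theorem 2.3. ∎

Now let $\mathcal H$ be a separable infinite dimensional real Hilbert space. For a regularization parameter $\rho>0$, consider
$$\Sigma_\rho=\{C+\rho I:\ C\text{ is Hilbert-Schmidt on }\mathcal H,\ 0\preceq C\preceq I\}.$$
With the Hilbert-Schmidt norm, the formulas (1.1) define the affine-invariant distance [20] and the Log-Hilbert-Schmidt distance [13] on $\Sigma_\rho$.

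**Corollary 3.2 (Optimality of the Log-Hilbert-Schmidt map).** *The least distortion of a map from $\Sigma_\rho$ into a Hilbert space equals*
$$\frac1{\sqrt{\rho(1+\rho)}\,\log(1+1/\rho)},$$
*and it is attained by $C+\rho I\mapsto\log(I+C/\rho)$.*

*Proof.* The displayed number is $D_1$ for $\kappa=1+1/\rho$. Fix an orthonormal basis. The operators $C$ supported on the first $n$ basis vectors give an isometric copy of $\mathbb S_n(\kappa)$, so Corollary 3.1 gives the lower bound. The union of these copies is dense in the Hilbert-Schmidt norm, in which both distances are continuous. Hence (2.3) extends to $\Sigma_\rho$. ∎

## 4 Applications of the lower bound

### 4.1 Positive definite kernels

A kernel could be useful without approximating distances, provided that it separates near pairs from far pairs. Below the Log-Euclidean threshold, its margin of separation must tend to zero.

**Corollary 4.1 (Kernel margins).** *Fix $\kappa$, $j$ and $1<D<D_j$. For large $n$ there is a scale $R$ such that every continuous positive definite kernel $\mathcal K$ on $\mathbb S_n(\kappa)$ with $\mathcal K(A,A)=1$ satisfies*
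$$\inf_{d_{\rm AI}\le R}\mathcal K-\sup_{d_{\rm AI}>DR}\mathcal K\le Cn^{-j/(j+1)},$$
*where $C$ depends only on $\kappa$, $j$ and $D$.*

*Proof.* Take the scale $R$ from Appendix B.4, and suppose that the left side equals $\varepsilon>0$. We use sign hashing [7]. A shared centered Gaussian process with covariance $\mathcal K$ has different signs at $A$ and $B$ with probability $\arccos(\mathcal K(A,B))/\pi$. This probability differs by at least $\varepsilon/\pi$ between near and far pairs. Thus $O(\varepsilon^{-2})$ signs form a valid summary, and the lower bound of Theorem 2.3 applies. ∎

In particular, the geodesic Gaussian kernel $\exp(-d_{\rm AI}^2/R^2)$ is at uniform distance at least $\frac12(e^{-1}-e^{-D^2})-o(1)$ from every such kernel.

### 4.2 The nuclear norm

**Corollary 4.2 (Nearly quadratic one-way complexity).** *Fix $D>1$ and $\varepsilon>0$. Approximating $\|P-Q\|_*$ within a factor $D$ requires $\Omega(n^{2-\varepsilon})$ bits of one-way communication, even when $P$ and $Q$ are $n\times n$ orthogonal projections.*

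See Appendix B.5 for the proof.

## 5 Discussions

We have determined the cost of replacing the affine-invariant geometry by a simpler representation, on matrices with a bounded spectral range:

- The Log-Euclidean factor $D_1$ is the best dimension-free factor for feature maps and for summaries of constant size.
- Below $D_1$, the cost rises through the orders $n,n^{4/3},n^{3/2},\dots$, at thresholds given by a scalar polynomial approximation problem.
- For regularized covariance operators, the Log-Hilbert-Schmidt map is exactly optimal.

These are worst-case results, so a learned representation may still do better on a particular data distribution. We have not determined the cost at the thresholds $D=D_j$ themselves, nor tracked how the constants depend on $\kappa$. The lower bounds concern a single message and make no claim about interactive protocols.

## Appendix A: Theorems used in the proofs

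We write $\gamma$ for the standard Gaussian measure in any dimension. For matrices, $\|\cdot\|$ is the operator norm.

**Theorem A.1 (Norm sketches [14, 19], see also [2]).** *Let $1\le p\le2$ and $\varepsilon,R>0$. With shared randomness, one message about $x\in L_p$ lets the holder of $y$ distinguish $\|x-y\|_p\le R$ from $\|x-y\|_p>(1+\varepsilon)R$ with probability $2/3$. The message length depends only on $p$ and $\varepsilon$.*

**Theorem A.2 (Spectral moments [18]).** *Let $z\in\mathbb R^a$ have i.i.d. entries with mean $0$, variance $1$ and fourth moment at most $3$. Let $T$ be an unknown $a\times a$ matrix. For $l\ge1$ and $\varepsilon>0$, one can estimate $\operatorname{tr}(TT^\top)^l$ within a factor $1\pm\varepsilon$, with probability $1-\varepsilon$, from $C_{l,\varepsilon}\max(1,a^{1-2/l})$ independent copies of $Tz$.*

**Theorem A.3 (Standard Gaussian facts; see [15] for 2 and 3).**

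1. *An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$.*
2. *A polynomial $f$ of degree $a$ satisfies $\|f\|_{L^q(\gamma)}\le(q-1)^{a/2}\|f\|_{L^2(\gamma)}$ for $q\ge2$.*
3. *Let $u,v$ be jointly Gaussian standard vectors with cross-covariance $tI$. If $f^{(a)}$ is the degree $a$ Hermite component of $f$, then $\mathbb Ef(u)f(v)=\sum_at^a\|f^{(a)}\|_{L^2(\gamma)}^2$.*

**Theorem A.4 (Convex conditioning).** *Let $\gamma_\Omega$ be $\gamma$ conditioned on a convex set $\Omega$ of positive measure. Under $\gamma_\Omega$, a $b$-Lipschitz function $W$ satisfies $\mathbb Ee^{q(W-\mathbb EW)}\le e^{q^2b^2/2}$. A smooth map $F$ into a Euclidean space satisfies*
$$\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\|\|\nabla F\|_{\rm HS}\big\|_{L^q},\qquad q\ge2.$$

For $\gamma$ itself these are Gaussian concentration and the Maurey–Pisier inequality [25]. They pass to $\gamma_\Omega$ because it is a $1$-Lipschitz image of $\gamma$ [6].

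**Theorem A.5 (Gaussian Hölder inequality [8]).** *Let $Z_1,\dots,Z_m$ be jointly Gaussian standard vectors whose joint covariance is at most $qI$. Then $\Pr[Z_a\in E_a\text{ for all }a]\le\prod_a\gamma(E_a)^{1/q}$.*

## Appendix B: Proofs for Sections 2 and 4

### B.1 Proof of Proposition 2.2

We have
$$\psi(x)=4\sinh^2r\,\Big(\int_0^1(1+xt^2\sinh^2r)^{-1/2}\,dt\Big)^2.$$
By the Leibniz rule, $(-1)^a\psi^{(a)}>0$ on $[0,1]$ for every $a\ge0$. In particular $\psi$ is decreasing, so $D_1^2=\psi(0)/\psi(1)=\sinh^2r/r^2$. Also $\psi$ is not a polynomial, so $e_j>0$. The Weierstrass theorem gives $e_j\to0$.

Suppose that $e_{j+1}=e_j$. Then $p_j$ is optimal among polynomials of degree at most $j$. By Chebyshev's alternation theorem its error alternates at $j+2$ points, so $\psi-p_j$ has $j+1$ zeros. Rolle's theorem then gives a zero of $\psi^{(j)}$, a contradiction.

For the second inequality in (2.3), let $(\alpha_a,f_a)$ and $(\beta_b,g_b)$ be orthonormal eigenpairs of $\log A$ and $\log B$. Since $\phi(x)\le\psi(0)x$ and $|\alpha_a-\beta_b|\le2r$,
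$$d_{\rm AI}^2\le\operatorname{tr}(AB^{-1}+BA^{-1}-2I)=\sum_{a,b}\langle f_a,g_b\rangle^2\,4\sinh^2\frac{\alpha_a-\beta_b}2\le D_1^2\sum_{a,b}\langle f_a,g_b\rangle^2(\alpha_a-\beta_b)^2.$$
The last sum equals $d_{\rm LE}^2$. ∎

### B.2 Proof of Theorem 2.3, part 1

For $j=1$, apply Theorem A.1 to $\log A$ and $\log B$ and use (2.3).

Let $j\ge2$ and write $d=d_{\rm AI}(A,B)$. We may assume that $R$ is at most the diameter $2r\sqrt n$. Bob will estimate $V=\operatorname{tr}(Mp_j(M))$, which satisfies $|V-d^2|\le e_jd^2$ by (2.2).

Fix a small $\varepsilon>0$. Put $\sigma=\varepsilon R/\sqrt n$ and $t=\lceil C'n^{1-2/j}\rceil$, where $C'$ is large in terms of $j$ and $\varepsilon$. In this proof, $C$ depends only on $\kappa$ and $j$.

*The message.* Let $G$ be a shared $n\times t$ matrix with independent entries uniform on $[-\sqrt3,\sqrt3]$. Define $Z_A=(A^{1/2}G,A^{-1/2}G)$, and define $Z_B$ in the same way. We use lattice quantization with side information, as in [10].

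Alice rounds $Z_A$ to the nearest point $\widehat Z=(\widehat Z_1,\widehat Z_2)$ of a shared uniform translate of the lattice $2\sqrt3\,\sigma\mathbb Z^{2nt}$. Then $\widehat Z=Z_A+\sigma(U_1,U_2)$, where $G,U_1,U_2$ are independent and identically distributed.

By a volume estimate, the ball of radius $13R\sqrt{\kappa t}$ around $Z_B$ contains $e^{O(nt)}$ lattice points. Alice sends a random hash of $\widehat Z$ with $O(nt)$ bits. With probability $0.99$, no other lattice point of the ball has the same hash. Bob searches the ball for a match, and answers "far" if he finds none.

The eigenbasis expansion used in B.1 gives $\|A^{\pm1/2}-B^{\pm1/2}\|_F\le\frac12\sqrt\kappa\,d_{\rm LE}$. If $d\le R$, it follows that $\mathbb E\|Z_A-Z_B\|_F^2\le\kappa tR^2$. Also $\|\widehat Z-Z_A\|_F\le\sqrt{6t}\,\varepsilon R$. Hence in the near case $\widehat Z$ lies in the ball with probability $0.99$.

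*The estimate.* From $\widehat Z$, Bob forms
$$\frac{B^{-1/2}\widehat Z_1-B^{1/2}\widehat Z_2}{2\sinh r}=HG+\frac{\sigma(B^{-1/2}U_1-B^{1/2}U_2)}{2\sinh r}.$$
After padding with zeros, its columns are samples as in Theorem A.2 with $a=3n$. Their covariance is
$$\widetilde M=M+\frac{\sigma^2(B+B^{-1})}{4\sinh^2r}.$$
We have $\|\widetilde M\|\le C$, $\|\widetilde M-M\|_*\le C\varepsilon^2R^2$ and $\operatorname{tr}M\le d^2/\psi(1)$. Estimating $\operatorname{tr}\widetilde M^l$ for $l=1,\dots,j$ therefore yields, with probability at least $1-j\varepsilon$, a number $\widehat V$ such that
$$|\widehat V-V|\le C\varepsilon(d^2+R^2).$$

Bob answers "near" exactly when $\widehat V\le(1+e_j+2C\varepsilon)R^2$. This inequality holds if $d\le R$. It fails if $d>DR$ and $\varepsilon$ is small, because $(1-e_j)D^2>1+e_j$. The message has $O(nt)=O(n^{2-2/j})$ bits. ∎

### B.3 Proof of Lemma 2.5

Let $F\in\mathbb R^{n\times2k}$ have the columns $u_i/|u_i|$ and $J_iu_i/|u_i|$. The two columns of a pair are orthonormal, and columns from different pairs are independent uniform unit vectors. Hence $\mathbb E\|F^\top F-I\|_F^2\le4k^2/n\le4\eta k$. Let $F_0$ be the orthonormal polar factor of $F$. With probability at least $0.99$,
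$$\|F-F_0\|_F\le\|F^\top F-I\|_F\le20\sqrt{\eta k}.$$

The normalized $u_i$ and $v_i$ are the columns of $FC_u$ and $FC_v$, where $C_u,C_v\in\mathbb R^{2k\times k}$ have orthonormal columns. Let $P_0$ and $Q_0$ project onto the ranges of $F_0C_u$ and $F_0C_v$, and put $H_0=P_0-Q_0$. This matrix splits over $k$ orthogonal planes. On the $i$-th plane it has eigenvalues $\pm\sqrt{x_i}$.

Let $P'$ project onto the span of the $u_i$. Both $P'$ and $P_0$ have rank $k$, so
$$\|P'-P_0\|_F^2=2\|(I-P')F_0C_u\|_F^2\le2\|F-F_0\|_F^2.$$
Moreover $\|P-P'\|_F^2=m-1\le2\eta k$. The same bounds hold for $Q$. Thus $H_1=(P-P_0)-(Q-Q_0)$ has Frobenius norm at most $42\sqrt{2\eta k}\le60\sqrt{\eta k}$. Its rank is at most $2(k+m)+2k\le6k$. ∎

### B.4 Proof of Theorem 2.3, part 2

By the alternation theorem, there are points $y_0<\dots<y_j$ at which $1-p_j/\psi$ takes the values $\pm e_j$ alternately. The divided-difference weights $1/\prod_{b\ne a}(y_a-y_b)$ alternate in sign and annihilate polynomials of degree less than $j$.

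Normalizing their positive and negative parts gives probability measures $\nu_0,\nu_1$ with equal moments of orders less than $j$. Label them so that $p_j=(1+e_j)\psi$ on the support of $\nu_0$ and $p_j=(1-e_j)\psi$ on the support of $\nu_1$. Integrating $p_j$ shows that
$$\int\psi\,d\nu_1=D_j^2\int\psi\,d\nu_0.$$

For $0<\varepsilon<1$ put $y_\varepsilon=\varepsilon+(1-\varepsilon)y$, and define $\pi_0,\pi_1$ by
$$\int f\,d\pi_a=f(0)+\int\frac{\varepsilon}{y_\varepsilon}\big(f(y_\varepsilon)-f(0)\big)\,d\nu_a(y).\tag{B.1}$$
These are probability measures because $\varepsilon/y_\varepsilon\le1$, and their moments agree up to order $j$. Also $\int\phi\,d\pi_a=\varepsilon\int\psi(y_\varepsilon)\,d\nu_a$. Since $D<D_j$, we can fix $\varepsilon$ such that
$$\int\phi\,d\pi_1>D^2\int\phi\,d\pi_0>0.\tag{B.2}$$

Draw $(P,Q)\sim\mathcal D_{\pi_a}$ and form $A,B$ as in (2.4). The function $t\mapsto\sqrt{\phi(t^2)}$ is $2\sinh r$-Lipschitz. By (2.2), Lemma 2.5 and the Hoffman–Wielandt inequality, with probability at least $0.99$,
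$$\Big|d_{\rm AI}(A,B)-\Big(2\sum_i\phi(x_i)\Big)^{1/2}\Big|\le120\sinh r\,\sqrt{\eta k}.$$

Fix $\eta$ small. By (B.2) and the law of large numbers, for large $n$ there is $R$ such that $d_{\rm AI}\le R$ under $\mathcal D_{\pi_0}$ and $d_{\rm AI}>DR$ under $\mathcal D_{\pi_1}$, each with probability at least $0.98$. The acceptance probabilities of a correct protocol then differ by more than $0.1$, and Theorem 2.6 gives the bound. Odd dimensions follow from the isometry $A\mapsto A\oplus1$. ∎

### B.5 Proof of Corollary 4.2

Fix any $j\ge1$. Take the divided difference on the nodes $0,1/j,\dots,1$, and let $\nu_1$ be the normalized part that charges $0$. Let $\nu_0$ be the other part. The measures (B.1) satisfy
$$\int\sqrt x\,d\pi_a=\varepsilon\int y_\varepsilon^{-1/2}\,d\nu_a.$$
The ratio of the value at $a=1$ to the value at $a=0$ tends to infinity as $\varepsilon\to0$, so it can be made larger than any prescribed constant.

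By Lemma 2.5, $\|P-Q\|_*=2\sum_i\sqrt{x_i}+O(\sqrt\eta\,k)$ with probability at least $0.99$. The argument of B.4 now gives the bound $\Omega(n^{2-2/(j+1)})$. Since $j$ is arbitrary, the claim follows. ∎

## Appendix C: Proof of Theorem 2.6

In this appendix $C$ depends only on $j$ and $\eta$, and $m$ is large. Note that $m\le n\le Cm$. Let $0<c\le1$ be a constant to be chosen at the end, and put
$$L=c\,m^{2-2/(j+1)},\qquad N=\lceil m^{1-1/(j+1)}\rceil.$$
Thus $L\le N^2$ and $N\ge\sqrt m$. By averaging over the shared randomness, it suffices to treat deterministic protocols with at most $L$ bits.

We write $\mathcal W_l\subset L^2(\mathbb R^n,\gamma)$ for the Hermite space of degree $2l$, and $f_l$ for the component of $f$ in $\mathcal W_l$. Unmarked norms of functions are in $L^2(\gamma)$.

### C.1 Reduction to one pair of vectors

We change the laws of $x_1,\dots,x_k$ from $\pi_0$ to $\pi_1$ one at a time. Consider step $i$, and condition on all pairs other than $(u_i,v_i)$.

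Let $X\in\mathbb R^{n\times m}$ consist of $u_i$ followed by Alice's $m-1$ further vectors. Let $Y$ consist of $v_i$ followed by Bob's. Each of these matrices is standard Gaussian.

The message depends only on the column span of $X$. It therefore partitions $\mathbb R^{n\times m}$ into at most $2^L$ cells, each invariant under right multiplication by $O(m)$. Given a cell, Bob's decision is a function $g(Y)\in\{0,1\}$ of the column span of $Y$. Define
$$b(v)=\mathbb E[g(Y)\mid Ye_1=v],\qquad T_\pi f(u)=\mathbb E_{x\sim\pi,\,J}\,f\big((\sqrt{1-x}\,I+\sqrt x\,J)u\big),$$
where $e_1$ now denotes the first coordinate vector. Put $h=(T_{\pi_1}-T_{\pi_0})b$. The change in acceptance probability at this step is
$$\sum_{\text{cells }\mathcal C}\mathbb E\big[\mathbf 1_{\mathcal C}(X)\,h^{\mathcal C}(Xe_1)\big],\tag{C.1}$$
where $h^{\mathcal C}$ is the function $h$ of the cell $\mathcal C$.

### C.2 Bob's decision rule

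**Lemma C.1.** *We have $|h|\le1$ and $h(tu)=h(u)$ for all $t\ne0$. Moreover $h_l=0$ for $0\le l\le j$, and for every $l\ge1$,*
$$\Big\|\sum_{a\ge l}h_a\Big\|\le2(l/m)^{l/2}.\tag{C.2}$$

*Proof.* The function $b$ takes values in $[0,1]$ and is invariant under nonzero scaling, which gives the first two claims. In particular, $b$ and $h$ are even.

The operator $T_\pi$ is an average of orthogonal changes of variables. It is therefore a contraction that preserves each $\mathcal W_l$. Let $f$ be an even polynomial of degree at most $2j$, and expand $f(\sqrt{1-x}\,u+\sqrt x\,Ju)$. Odd powers of $\sqrt x$ have mean zero, because $J$ and $-J$ have the same law. What remains is a polynomial in $x$ of degree at most $j$. Hence $T_{\pi_0}f=T_{\pi_1}f$, and so $h_l=0$ for $l\le j$.

Now let $f=\sum_{a\ge l}b_a$. Put $\widetilde f(Y)=\mathbb E_\theta f(Y\theta)$, with $\theta$ uniform on the unit sphere of $\mathbb R^m$. Since $g$ is invariant under $O(m)$,
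$$\|f\|^2=\mathbb E[g(Y)f(Ye_1)]=\mathbb E[g(Y)\widetilde f(Y)]\le\|\widetilde f\|.$$
Theorem A.3(3), with an independent copy $\theta'$, gives
$$\|\widetilde f\|^2=\sum_{a\ge l}\mathbb E\langle\theta,\theta'\rangle^{2a}\,\|b_a\|^2\le\frac{(2l-1)!!}{m^l}\,\|f\|^2\le(l/m)^l\|f\|^2.$$
Thus $\|f\|\le(l/m)^{l/2}$, and (C.2) follows. ∎

### C.3 Alice's input given her message

Let $\Omega=\{X:\|X\|\le3\sqrt n\}$. This set is convex, and $\gamma(\Omega^c)\le e^{-n/2}$. Put $\Delta=XX^\top/m-I$. On $\Omega$ we have $\|\Delta\|\le C$, and the map $X\mapsto\Delta$ is $Cm^{-1/2}$-Lipschitz for the Frobenius norms.

Call a set $\mathcal A\subset\Omega$ *heavy* if it is invariant under $O(m)$ and $\gamma(\mathcal A)\ge e^{-L}$. The set $\Omega$ is itself heavy. Let $\mu_{\mathcal A}$ be the law of $X\xi$, where $X$ is conditioned on $\mathcal A$ and $\xi\sim\mathcal N(0,I_m/m)$ is independent. Thus $\mu_{\mathcal A}$ is a mixture of the Gaussians $\mathcal N(0,I+\Delta)$. The invariance of $\mathcal A$ and the scale invariance of $h$ give
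$$\mathbb E[h(Xe_1)\mid X\in\mathcal A]=\int h\,d\mu_{\mathcal A}.\tag{C.3}$$

Let $\Phi_l(\Delta)\in\mathcal W_l$ represent the functional $f\mapsto\int f\,d\mathcal N(0,I+\Delta)$ on $\mathcal W_l$. Under this Gaussian, the Hermite generating function $e^{\langle t,u\rangle-|t|^2/2}$ has mean $e^{t^\top\Delta t/2}$. Identifying $\mathcal W_l$ isometrically with symmetric tensors, we obtain
$$\Phi_l(\Delta)=\frac{(2l-1)!!}{\sqrt{(2l)!}}\operatorname{Sym}(\Delta^{\otimes l}).\tag{C.4}$$
The coefficient is at most one. If $z\ge0$ and both $\sqrt z\|\Delta\|$ and $\sqrt z\|\Delta'\|$ are less than one, then
$$\sum_{l\ge0}z^l\langle\Phi_l(\Delta),\Phi_l(\Delta')\rangle=\det(I-z\Delta\Delta')^{-1/2}.\tag{C.5}$$
This is Parseval's identity for the densities of $\mathcal N(0,I+\sqrt z\Delta)$ and $\mathcal N(0,I+\sqrt z\Delta')$ with respect to $\gamma$.

The next three lemmas control the low degrees, the intermediate degrees and the remainder. The first uses iterated concentration, as in [1].

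**Lemma C.2 (Low degrees).** *Let $\mathcal A$ be heavy, $1\le l\le2j+2$ and $f\in\mathcal W_l$. With $\tau=L/m$,*
$$\Big|\int f\,d\mu_{\mathcal A}-\int f\,d\mu_\Omega\Big|\le C\sqrt\tau\,(1+\tau)^{(l-1)/2}\|f\|.$$

*Proof.* Call $F=T(\Delta^{\otimes l})$ *normalized of degree $l$* if $T$ is a linear map into a Euclidean space with $\|T\|_{\rm HS}\le1$. We prove by induction on $l$ that, under $\gamma_\Omega$,
$$\|F\|_{L^L}\le C(1+\tau)^{l/2},\qquad\|F-\mathbb EF\|_{L^L}\le C\sqrt\tau\,(1+\tau)^{(l-1)/2}.$$
The case $l=0$ is clear. The derivative of $F$ in $\Delta$ is a sum of $l$ normalized maps of degree $l-1$. Since $X\mapsto\Delta$ is $Cm^{-1/2}$-Lipschitz, Theorem A.4 with $q=L$ gives the second bound from the induction hypothesis.

For the first bound it remains to control the mean. With an independent copy $\Delta'$,
$$|\mathbb EF|^2\le\|\mathbb E\Delta^{\otimes l}\|_{\rm HS}^2=\mathbb E\langle\Delta,\Delta'\rangle^l.$$
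Fix $X'\in\Omega$. Under the unconditioned law of $X$, the variable $\langle\Delta,\Delta'\rangle$ is a centered quadratic polynomial with variance $2\|\Delta'\|_F^2/m\le C$. Its absolute moments of order $l$ are bounded by Theorem A.3(2), and conditioning on $\Omega$ costs a factor of at most two. Hence $|\mathbb EF|\le C$, which completes the induction.

By (C.4), $F=\langle f,\Phi_l(\Delta)\rangle/\|f\|$ is normalized. Hölder's inequality bounds the change of its mean under conditioning on $\mathcal A$ by $\gamma_\Omega(\mathcal A)^{-1/L}\|F-\mathbb EF\|_{L^L}$. The first factor is at most $e$. ∎

**Lemma C.3 (Intermediate degrees).** *Let $\mathcal A$ be heavy, $1\le l\le N$ and $f\in\mathcal W_l$. Then*
$$\|f\|_{L^2(\mu_{\mathcal A})}\le(CN/l)^{l/2}\|f\|.$$

*Proof.* For a mixture $\mu$ of Gaussians $\mathcal N(0,I+\Delta)$, put $\lambda_a(\mu)=\|\mathbb E\Phi_a(\Delta)\|$. This is the norm of integration against $\mu$ as a functional on $\mathcal W_a$. The polynomial $f^2$ is even of degree $4l$, and $\|f^2\|\le9^l\|f\|^2$ by Theorem A.3(2). Therefore, for every $l$,
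$$\int f^2\,d\mu\le9^l\Big(\sum_{a\le2l}\lambda_a(\mu)^2\Big)^{1/2}\|f\|^2.\tag{C.6}$$
Fix a constant $z_0\le1$ such that $z_0\|\Delta\|^2\le1/2$ on $\Omega$.

*Step 1: $\lambda_a(\mu_\Omega)^2\le C^a$ for all $a\ge1$.* Let $\mu_*$ be the law of $X\xi$ without conditioning. It is the mixture of $\mathcal N(0,(1+\delta)I)$ with $\delta=|\xi|^2-1$. For $a\le2m$, Bernstein's inequality gives $\mathbb E|\delta|^a\le(Ca/m)^{a/2}$. By (C.4) and (C.5),
$$\lambda_a(\mu_*)^2\le(\mathbb E|\delta|^a)^2\binom{n/2+a-1}{a}\le C^a.$$
Since $\mu_\Omega\le2\mu_*$, the Cauchy–Schwarz inequality and (C.6) for $\mu_*$ prove the claim for $a\le m$. For $a>m$, (C.5) gives $\|\Phi_a(\Delta)\|^2\le z_0^{-a}2^{n/2}\le C^a$ pointwise on $\Omega$.

*Step 2: passing to $\mathcal A$.* For $0<z\le z_0$, define
$$W(X,X')=-\tfrac12\log\det(I-z\Delta\Delta')\quad\text{on }\Omega\times\Omega.$$
By (C.5), for independent $X,X'$,
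$$\sum_az^a\lambda_a(\mu_{\mathcal A})^2=\mathbb E\big[e^W\mid X,X'\in\mathcal A\big].\tag{C.7}$$
By Step 1, there is a constant $z_1\le z_0$ such that this sum is at most $2$ when $\mathcal A=\Omega$ and $z\le z_1$. For such $z$, Jensen's inequality gives $\mathbb EW\le\log2$ under $\gamma_\Omega\otimes\gamma_\Omega$.

The gradient of $W$ in $\Delta$ has Frobenius norm at most $z\|\Delta'\|_F\le Cz\sqrt m$, and the same holds for its gradient in $\Delta'$. Hence $W$ is $Cz$-Lipschitz in $(X,X')$. Apply Hölder's inequality with exponent $q=N/z$, followed by Theorem A.4. Since $L\le N^2$, the right side of (C.7) is at most
$$e^{2L/q}\cdot2e^{Cqz^2}\le2e^{CzN}.$$
Taking $z=z_1l/N$ gives
$$\sum_{a\le2l}\lambda_a(\mu_{\mathcal A})^2\le2z^{-2l}e^{Cl}\le(CN/l)^{2l}.$$
The lemma now follows from (C.6). ∎

**Lemma C.4 (Rare sets).** *If $\mathcal A$ is heavy and $E\subset\mathbb R^n$ satisfies $\gamma(E)\le e^{-N}$, then $\mu_{\mathcal A}(E)\le3m^{-4}$.*

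*Proof.* Call $\xi$ *regular* if $\delta=|\xi|^2-1$ satisfies $|\delta|\le m^{-1/2}\log m$. This fails with probability at most $m^{-4}$. For a fixed regular $\xi$ and unconditioned $X$, the Cauchy–Schwarz inequality gives
$$\Pr_X[X\xi\in E]\le(1-\delta^2)^{-n/4}\gamma(E)^{1/2}\le e^{-N/3}.\tag{C.8}$$

Let $\mathcal B$ be the set of $X$ for which $\Pr_\xi[\xi\text{ is regular and }X\xi\in E]\ge m^{-4}$. Draw independent copies $\xi_1,\dots,\xi_m$, forming a matrix $\Xi$. Consider the event $\mathcal F$ that $\|\Xi\|\le\log m$, every $\xi_a$ is regular, and every $X\xi_a$ lies in $E$.

By Theorem A.3(1), $\Pr[\|\Xi\|>\log m]\le\frac12m^{-4m}$. Hence $\Pr_\Xi[\mathcal F]\ge\frac12m^{-4m}$ for each $X\in\mathcal B$.

On the other hand, fix $\Xi$ with regular columns and $\|\Xi\|\le\log m$. The standard Gaussian vectors $X\xi_a/|\xi_a|$ have joint covariance at most $2(\log m)^2I$. Theorem A.5 and (C.8) give $\Pr_X[\mathcal F]\le\exp(-mN/(6\log^2m))$. By Fubini's theorem,
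$$\gamma(\mathcal B)\le2m^{4m}\exp\Big(-\frac{mN}{6\log^2m}\Big)\le m^{-4}e^{-L}.$$
The last step uses $mN\ge m^{3/2}$ and $mN\ge m^{1/(j+1)}L$.

Thus $\mathcal B$ has probability at most $m^{-4}$ given $\mathcal A$. Irregular $\xi$, matrices in $\mathcal B$, and all remaining cases each contribute at most $m^{-4}$ to $\mu_{\mathcal A}(E)$. ∎

### C.4 End of the proof

Let $\mathcal A$ be heavy and let $h$ be as in Lemma C.1. Write $h=h'+h''$, where $h'=\sum_{j<l<N}h_l$. By (C.2) and Lemma C.3,
$$\|h_l\|_{L^2(\mu_{\mathcal A})}\le(CN/m)^{l/2}\le\big(Cm^{-1/(j+1)}\big)^{l/2},\qquad1\le l<N.$$
Hence $\|h'\|_{L^2(\mu_{\mathcal A})}\le1$, and the terms of $h'$ with $l>2j+2$ have total norm $o(1/m)$ in $L^2(\mu_{\mathcal A})$. Since $|h|\le1$, we also have $\|h''\|_{L^2(\mu_{\mathcal A})}\le2$.

By (C.2), the set $E=\{|h''|>m^{-2}\}$ satisfies $\gamma(E)\le4m^4(N/m)^N\le e^{-N}$. Lemma C.4 then gives
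$$\int|h''|\,d\mu_{\mathcal A}\le m^{-2}+2\mu_{\mathcal A}(E)^{1/2}=O(m^{-2}).$$
Therefore, uniformly in $h$ and $\mathcal A$,
$$\int h\,d\mu_{\mathcal A}=\sum_{l=j+1}^{2j+2}\int h_l\,d\mu_{\mathcal A}+o(1/m).$$

We subtract the same identity for $\Omega$. Since $h$ is bounded and has mean zero, (C.3) gives $\int h\,d\mu_\Omega=O(e^{-n/2})$. Lemma C.2 and (C.2), with $\tau=c\,m^{(j-1)/(j+1)}$, now yield
$$\Big|\int h\,d\mu_{\mathcal A}\Big|\le C\sqrt c\sum_{l=j+1}^{2j+2}m^{-l/(j+1)}+o(1/m)\le\frac{C\sqrt c+o(1)}m.\tag{C.9}$$

We return to (C.1). The complement of $\Omega$ contributes at most $e^{-n/2}$. The cells for which $\mathcal C\cap\Omega$ is not heavy contribute at most $2^Le^{-L}$ inside $\Omega$, which is exponentially small because $L\ge cm$. For the other cells, (C.3) and (C.9) apply with $\mathcal A=\mathcal C\cap\Omega$, and their probabilities sum to at most one.

Each step therefore changes the acceptance probability by at most $(C\sqrt c+o(1))/m$, uniformly in the pairs on which we conditioned. There are $k\le Cm$ steps, so the total change is at most $C\sqrt c+o(1)$. This is below $0.1$ when $c$ is small and $n$ is large. Since $m\ge\eta^2n/2$, the theorem follows. ∎
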